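\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{$\text{C}^2$DFB}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}

\title{A Short Convergence Proof for a Compressed Fully First-order Method in Decentralized Bilevel Optimization}
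\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel problems can be solved over a network without Hessians and with compressed messages.
Wen et al.\ proposed such a method, \alg{}, and gave a bound of $\cO(l^4\kappa^6\rho^{-2}\epsilon^{-4}\log\epsilon^{-4})$ gradient calls for finding an $\epsilon$-stationary point.
Their argument rests on seven error recursions and on outside results about penalty functions and compressed gradient tracking.
This paper proves the bound from elementary facts.
One energy inequality for a mixing step controls both loops, and one projection gives both the smoothness of the hyper-objective and the bias of its gradient estimate.
The proof does not presuppose that the inner-loop errors stay bounded.
It also shows that a larger outer step size lowers the cost to $\cO(\epsilon^{-2}\log\epsilon^{-1})$.
\end{abstract}

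\section{Introduction}

In hyperparameter tuning and meta-learning, one objective is evaluated at the minimizer of another.
When the data are spread over $m$ nodes that have no server, this leads to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\psi(x):=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad
y^*(x):=\operatorname*{arg\,min}_{y\in\R^{d_y}}\frac1m\sum_{i=1}^m g_i(x,y),
\end{equation}
in which node $i$ holds the upper-level (UL) function $f_i$ and the lower-level (LL) function $g_i$.

The \alg{} method of \citet{wen} solves \eqref{eq:problem} with gradients alone and compresses the messages of its inner loops.
Their main result (Theorem~2 there) takes a penalty $\lambda\propto l\kappa^3\epsilon^{-1}$, a mixing step $\gamma_{out}\propto\rho^2$ and a step size $\eta_{out}\propto\gamma_{out}l^{-4}\kappa^{-6}\epsilon^2$.
It bounds the number of gradient calls by $\cO(l^4\kappa^6\rho^{-2}\epsilon^{-4}\log\epsilon^{-4})$, where $l$ is a smoothness constant, $\kappa$ is a condition number and $\rho$ is the spectral gap.

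The difficulty is that consensus, compression and optimization errors feed into one another.
The original proof follows five errors in the inner loop, whose joint decay it takes from \citet{liao}, and two more in the outer loop.
It imports the properties of a penalized objective.
It also assumes constants that bound the error at the start of every inner loop.

We shorten the argument by changing the quantities that are measured. The contributions are as follows.
\begin{itemize}
\item We measure disagreement by the Laplacian energy of the graph. A mixing step then pays for its own length, and one inequality replaces all the consensus and compression recursions of both loops (Lemma~\ref{lem:energy}).
\item We treat the hyper-objective as a function of all the local copies of $x$. The outer loop is inexact gradient tracking on this function, so the penalized objective is never needed (Lemma~\ref{lem:proxy}).
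\item We deduce the theorem of \citet{wen}, with their orders for the parameters and an explicit constant (Theorem~\ref{thm:main}). The same estimate gives the rate $\cO(\epsilon^{-2}\log\epsilon^{-1})$ (Corollary~\ref{cor:fast}). No cited result is used in the proofs.
\end{itemize}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} recalls the basic notions.
Section~\ref{sec:alg} sets out the model and the algorithm, and Section~\ref{sec:conv} states the results.
Complete proofs are in the supplementary material.

\section{Related work}\label{sec:related}

\subsection{Bilevel problem optimization}

For a strongly convex LL problem, \citet{ghadimi} showed that $\nabla\psi$ is $\cO(l\kappa^3)$-Lipschitz.
\citet{kwon} used a Taylor expansion to show that a penalty gives a first-order estimate of $\nabla\psi$ with bias $\cO(l\kappa^3/\lambda)$.
Lemma~\ref{lem:proxy} is a joint proof of these two known facts, carried out for stacked variables.

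On a single machine, \citet{chenmazhang} reached $\tilde\cO(\epsilon^{-2})$ gradient calls with an outer step size that does not depend on $\lambda$.
Corollary~\ref{cor:fast} is a decentralized counterpart of their result.
Like them and \citet{ji}, we charge the error of a warm-started inner loop to the movement of the outer variable.

\subsection{Decentralized bilevel optimization}

The LL minimizer at unequal local copies of $x$ already appears in \citet{chenhuangma}, and again in \citet{wen}.
Both compare it with the minimizer at the average copy.
Other decentralized first-order methods include that of \citet{wang}, with $\cO(\epsilon^{-7})$ stochastic gradients, and that of \citet{fab}, with $\cO(\epsilon^{-3})$ iterations on time-varying directed graphs.
These are different algorithms without compression, and we know of no other proof for \alg{}.

The inner loop of \alg{} is the BEER iteration \citep{beer}, which combines gradient tracking with the compressed gossip of \citet{choco}.
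Its existing analysis uses four error recursions besides the descent inequality.
\citet{zhang} proved that compressed gossip admits a mixing step independent of $\rho$, so that feature of Lemma~\ref{lem:energy} is not new.
The idea of paying for compression error with the negative squared step length in a descent inequality comes from EF21 \citep{ef21}.
We apply it to the Laplacian energy with an external input.
Closing a cycle of bounds on whole sequences, as in Lemma~\ref{lem:outer}, follows the small-gain approach of \citet{nedic}.

\section{Preliminary}\label{sec:prelim}

\subsection{Fully first-order bilevel optimization}

\begin{definition}
A possibly random point $x$ is $\epsilon$-stationary if $\E\|\nabla\psi(x)\|^2\le\epsilon^2$.
\end{definition}

Put $h_i:=f_i+\lambda g_i$.
Following \citet{kwon}, the nodes compute approximate minimizers $y_i$ of $\sum_jh_j$ and $z_i$ of $\sum_jg_j$.
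Node $i$ then forms the estimate
\begin{equation}\label{eq:u}
u_i=\nabla_xh_i(x_i,y_i)-\lambda\nabla_xg_i(x_i,z_i).
\end{equation}

\subsection{Contractive compressor}

\begin{definition}
A possibly random map $\cQ$ on $\R^{m\times d}$ is $\delta$-contractive, with $\delta\in(0,1]$, if $\E\|\cQ(\ba)-\ba\|^2\le(1-\delta)\|\ba\|^2$ for every $\ba$.
\end{definition}

The map may be biased, and each call uses fresh randomness.
The inner loops use a compressor with $\delta=\delta_c$.
The outer loop uses the identity, for which $\delta=1$.

\section{Decentralized Bilevel Optimization}\label{sec:alg}

\subsection{Parameter notations}

A bold letter $\ba\in\R^{m\times d}$ is a stack with rows $a_1,\dots,a_m$ and row average $\bar a$.
Norms and gradients on stacks refer to the \emph{averaged} inner product $\langle\ba,\bb\rangle:=\frac1m\sum_i\langle a_i,b_i\rangle$.
A vector is identified with the stack whose rows all equal it.
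This preserves norms, and $\|\ba\|^2=\|\bar a\|^2+\|\ba-\bar a\|^2$.
We write $\bu(\bx,\by,\bz)$ for the stack with rows \eqref{eq:u}.

\subsection{System modeling}

\begin{assumption}\label{as:graph}
The mixing matrix $\bW$ of the network is symmetric and doubly stochastic.
Its eigenvalue $1$ is simple, and the others have modulus at most $1-\rho$, where $\rho\in(0,1]$.
\end{assumption}

Thus the Laplacian $\bM:=\mathbf I-\bW$ vanishes on stacks with equal rows and has its spectrum in $[\rho,2]$ on their orthogonal complement.

\begin{assumption}\label{as:smooth}
The functions $f_i$ and $g_i$ are twice continuously differentiable, and:
\begin{enumerate}
\item $f_i$ is $C_f$-Lipschitz in $y$, and $\nabla f_i$ is $L_f$-Lipschitz;
\item $g_i$ is $\mu$-strongly convex in $y$, $\nabla g_i$ is $L_g$-Lipschitz, and $\nabla^2g_i$ is $\rho_g$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{definition}
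Set $l:=\max\{C_f,L_f,L_g,\rho_g\}$, $\kappa:=l/\mu\ge1$ and $L:=8l\kappa^3$.
\end{definition}

\noindent\textit{\textbf{Remark}: These are the assumptions of \citet{wen}, except that $\nabla^2f_i$ need not be Lipschitz. Heterogeneity is unrestricted. Their proof tacitly uses $\inf\psi>-\infty$, which cannot be dropped because $\psi$ could be linear. We fix $\Delta>0$ with $\Delta\ge\psi(\bar x^0)-\inf\psi$.}

\medskip
Both assumptions are in force from now on, and so is $\lambda\ge2\kappa$, which gives $L_f\le\lambda\mu/2$.
For $r\in\{g,h\}$, each $r_i$ is then $\mu_r$-strongly convex in $y$ and has an $L_r$-Lipschitz gradient, where
\[
\mu_g:=\mu,\qquad \mu_h:=\lambda\mu/2,\qquad L_h:=2\lambda L_g,\qquad \kappa_r:=L_r/\mu_r\in[1,4\kappa].
\]

Each node evaluates its functions at its own copy $x_i$.
We therefore write $r(\bx,y):=\frac1m\sum_ir_i(x_i,y)$ for $r\in\{f,g,h\}$, and define
\[
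y_r(\bx):=\operatorname*{arg\,min}_y r(\bx,y)\quad(r\in\{g,h\}),\qquad \Psi(\bx):=f(\bx,y_g(\bx)).
\]
On stacks with equal rows $\Psi$ agrees with $\psi$, so $\nabla\psi(x)$ is the row average of $\nabla\Psi(x)$.

\subsection{Algorithm design}

All communication in \alg{} has the same form.
A \emph{mixing step} with input $\bb$ updates a stack $\ba$ and its reference point $\hat\ba$ by
\begin{equation}\label{eq:mix}
\ba^+=\ba-\gamma\bM\hat\ba+\bb,\qquad \hat\ba^+=\hat\ba+\cQ(\ba^+-\hat\ba).
\end{equation}
A \emph{tracking step} acts on a model $\bd$, a tracker $\bs$ and a stored gradient $\bv$.
It mixes $\bd$ with input $-\eta\bs$, evaluates a new gradient $\bv^+$, and mixes $\bs$ with input $\bv^+-\bv$.
Since $\bM\hat\ba$ has row average zero, starting from $\bs=\bv$ gives, at every step,
\begin{equation}\label{eq:means}
\bar s=\bar v,\qquad \bar d^+=\bar d-\eta\bar v.
\end{equation}
Algorithm~\ref{alg:main} restates \alg{} in these terms.
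Its outer iteration is a tracking step with $(\bd,\bv)=(\bx,\bu)$, the identity compressor and $\hat\ba=\ba$.

\begin{algorithm}[ht]
\caption{\alg{} \citep{wen} in stacked form}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Init}{initialize}
\Input{$\bx^0,\by^0$; step sizes $\eta_{out},\eta_h,\eta_g$; mixing steps $\gamma_{out},\gamma_{in}$; $K$, $T$, $\lambda$}
\Init{$\bz^0=\by^0$ and $\bs^0=\bu^0=\bu(\bx^0,\by^0,\bz^0)$. Inner loop $r\in\{g,h\}$ has tracker and stored gradient $(\nabla_yr_i(x_i^0,y_i^0))_i$, and zero reference points.}
\For{$t=0,\dots,T-1$}{
$\bx^{t+1}=\bx^t-\gamma_{out}\bM\bx^t-\eta_{out}\bs^t$\;
\For{$(r,\bd)\in\{(h,\by),(g,\bz)\}$}{
continue loop $r$ for $K$ tracking steps with $\cQ$, $\gamma_{in}$, $\eta_r$ and $\bv^+=(\nabla_yr_i(x_i^{t+1},d_i^+))_i$\;
let $\bd^{t+1}$ be the resulting model\;
}
$\bu^{t+1}=\bu(\bx^{t+1},\by^{t+1},\bz^{t+1})$\;
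$\bs^{t+1}=\bs^t-\gamma_{out}\bM\bs^t+\bu^{t+1}-\bu^t$\;
}
\end{algorithm}

Besides initializing the inner loops, we have fixed two conventions that the original pseudocode does not spell out.
First, the stored gradient is carried from one call of an inner loop to the next, together with the tracker. This keeps \eqref{eq:means} true.
Second, each inner step size is scaled to its own objective, $\eta_r\propto1/L_r$, as in \citet{chenmazhang}.
\citet{wen} use one symbol $\eta_{in}$ for both, but the $\lambda$-independent rate that they state for $\bz$ requires this scaling.
A common step size is discussed after Corollary~\ref{cor:fast}.

\section{Convergence analysis}\label{sec:conv}

\subsection{Value functions framework}

Consider any one of the loops, with parameters $\gamma,\eta,\delta$, and put $p:=\gamma\rho$. We use
\begin{align*}
\text{Mixing energy:}\quad & N(\ba):=\E\Big[\gamma\langle\ba,\bM\ba\rangle+\frac\delta8\|\ba-\hat\ba\|^2\Big],\\
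\text{Network error:}\quad & Z:=N(\bd)+\frac{4\eta^2}{p^2}N(\bs),\\
\text{Value function of inner loop $r$:}\quad & V_r:=\E\|\bar d-y_r(\bx)\|^2+\frac Zp .
\end{align*}
In the last line, $\bx$ is the UL stack at which the stored gradient was evaluated.
By the spectral gap,
\begin{equation}\label{eq:lower}
N(\ba)\ge p\,\E\|\ba-\bar a\|^2,\qquad Z\ge p\,\E\|\bd-\bar d\|^2,\qquad V_r\ge\E\|\bd-y_r(\bx)\|^2 .
\end{equation}

\subsection{Convergence results}

The first lemma shows that $\bu$ estimates the gradient of a smooth function, whether or not the nodes agree.

\begin{lemma}\label{lem:proxy}
The following hold.
\begin{itemize}
\item[1)] For $r\in\{g,h\}$, the map $y_r$ is $\kappa_r$-Lipschitz.
\item[2)] $\nabla\Psi$ is $L$-Lipschitz, and hence so is $\nabla\psi$.
\item[3)] $\|\bu(\bx,\by,\bz)-\nabla\Psi(\bx)\|^2\le 2L^2/\lambda^2+10\lambda^2l^2\big(\|\by-y_h(\bx)\|^2+\|\bz-y_g(\bx)\|^2\big)$.
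\end{itemize}
\end{lemma}

The second lemma describes how the network error evolves. It puts no condition on $\eta$ or on how $\bv^+$ is produced.

\begin{lemma}\label{lem:energy}
If $0<\gamma\le\delta/16$, every tracking step satisfies
\[
Z^++\frac12\E\|\bd^+-\bd\|^2\le\Big(1-\frac p2\Big)Z+2\eta^2\E\|\bar v\|^2+\frac{8\eta^2}{p^2}\E\|\bv^+-\bv\|^2 .
\]
\end{lemma}

Applied to an inner loop, it gives linear convergence towards a moving minimizer.

\begin{theorem}\label{thm:inner}
Let $r\in\{g,h\}$, $0<\gamma_{in}\le\delta_c/16$, $\eta_r\le\gamma_{in}\rho/(8\kappa_rL_r)$ and $0<\alpha\le\eta_r\mu_r$.
A step of inner loop $r$ in which the UL stack changes from $\bx$ to $\bx^+$ satisfies
\[
V_r^+\le\Big(1-\frac\alpha2\Big)V_r+\frac1{\alpha^2}\E\|\bx^+-\bx\|^2 .
\]
\end{theorem}

Applied to the outer loop, it gives a bound that is valid for all $K,T\ge1$.

\begin{lemma}\label{lem:outer}
Let both inner loops satisfy the hypotheses of Theorem~\ref{thm:inner} with a common $\alpha$, and put
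\[
\theta:=\frac2\alpha\Big(1-\frac\alpha2\Big)^{K-1},\qquad \Lambda^2:=L^2+\frac{20\lambda^2l^2\theta}{\alpha^2}.
\]
If $0<\gamma_{out}\le1/16$ and $0<\eta_{out}\le(\gamma_{out}\rho)^2/(14\Lambda)$, then
\begin{equation}\label{eq:master}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\psi(\bar x^t)\|^2\le\frac{8L^2}{\lambda^2}+\frac{2\Delta}{\eta_{out}T}+\frac{\Lambda^2R}{T}.
\end{equation}
The constant $R$ bounds the initial errors and does not depend on $\lambda,\eta_{out},\eta_h,\eta_g,K$ or $T$.
\end{lemma}

The main theorem follows by substituting the parameters.

\begin{theorem}[{\citealp[Theorem~2]{wen}}]\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:smooth} hold, with $\psi$ bounded below.
Run Algorithm~\ref{alg:main} from any $\bx^0,\by^0$ with
\begin{gather*}
\lambda=32\,l\kappa^3\epsilon^{-1},\qquad \eta_{out}=\gamma_{out}\,l^{-4}\kappa^{-6}\epsilon^2,\qquad \gamma_{out}=\frac{\rho^2}{16},\\
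\gamma_{in}=\frac{\delta_c\rho}{16},\qquad \eta_r=\frac{\gamma_{in}\rho}{32\kappa L_r},\qquad K=\lceil\log\epsilon^{-4}\rceil,\qquad T=\lceil128\,\Delta\,l^4\kappa^6\rho^{-2}\epsilon^{-4}\rceil .
\end{gather*}
For all sufficiently small $\epsilon$, a uniformly chosen iterate among $\bar x^0,\dots,\bar x^{T-1}$ is $\epsilon$-stationary.
Each node uses
\[
\cO(KT)=\cO\big(l^4\kappa^6\rho^{-2}\epsilon^{-4}\log\epsilon^{-4}\big)
\]
gradient calls and communication rounds, and the hidden factor is an absolute constant times $\Delta$.
\end{theorem}

If $\cQ$ is deterministic, it follows that some iterate has $\|\nabla\psi(\bar x^t)\|\le\epsilon$.
The inner parameters also have the original orders, $\gamma_{in}\propto\delta_c\rho$ and $\eta_h\propto\delta_c\rho^2/(\kappa\lambda L_g)$.
The auxiliary Theorem~1 of \citet{wen} states an inner contraction rate free of $\rho$ and $\delta_c$, which we neither claim nor need.

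Like the original, Theorem~\ref{thm:main} is a statement about $\epsilon\to0$.
The threshold depends on the problem, the network, the compressor and the starting point.
A larger constant in $K$ makes the conditions explicit and allows a larger outer step.

\begin{corollary}\label{cor:fast}
Let $0<\epsilon\le16l\kappa^2$, take $\lambda,\gamma_{out},\gamma_{in},\eta_r$ as in Theorem~\ref{thm:main}, and put $\alpha=\gamma_{in}\rho/(128\kappa^2)$.
A uniformly chosen iterate is $\epsilon$-stationary whenever
\[
K\ge1+\frac6\alpha\log\frac\lambda\alpha,\qquad 0<\eta_{out}\le\frac{(\gamma_{out}\rho)^2}{20L},\qquad T\ge\frac8{\epsilon^2}\max\Big\{\frac\Delta{\eta_{out}},\,L^2R\Big\}.
\]
With the largest such $\eta_{out}$, the cost as a function of $\epsilon$ is $\cO(\epsilon^{-2}\log\epsilon^{-1})$.
\end{corollary}

If the two inner loops must share the step size $\eta_g=\eta_h$, the corollary holds with $\alpha=\eta_h\mu\propto\epsilon$ and the same proof.
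The cost with the largest $\eta_{out}$ is then $\cO(\epsilon^{-3}\log\epsilon^{-1})$.

\section{Conclusion}

The convergence of \alg{} follows from an energy inequality for mixing and from the smoothness of the hyper-objective in the stacked variable.
The analysis also shows that the exponent $4$ in the original bound comes from the choice of the outer step size.
We have not tried to optimize the dependence on $\kappa$, $\rho$ and $\delta_c$.

\newpage
\section*{Supplementary Material}
\appendix

Appendix~\ref{app:not} fixes the remaining notation, and Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

\section{Notations}\label{app:not}

A superscript $+$ marks a value after one step, and a superscript $t$ marks a value after $t$ outer iterations.
The symbols $\gamma$, $\eta$, $p=\gamma\rho$ and $Z$ refer to the loop under discussion.
The gradients are Lipschitz and $\cQ$ is contractive, so by induction every iterate has a finite second moment.

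\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:proxy}}

For the averaged inner product, $\nabla_{\bx}r(\bx,y)$ has rows $\nabla_xr_i(x_i,y)$, and $\nabla_yr(\bx,y)$ is the average of the $\nabla_yr_i(x_i,y)$.
Let $B(w)$ be the derivative of $\nabla g$ with respect to $y$ at $w=(\bx,y)$.
The stacked functions inherit the local constants, as one sees by squaring the local bounds, averaging over $i$ and using Jensen's inequality in the $y$-component.
That is, $\nabla r$ is $L_r$-Lipschitz for $r\in\{f,g,h\}$, $\|\nabla_yf\|\le l$, $\|B\|\le l$, and $B$ is $l$-Lipschitz in operator norm.

\emph{Part 1.} By strong convexity and $\nabla_yr(\bx,y_r(\bx))=0$,
\[
\mu_r\|y_r(\bx)-y_r(\bx')\|\le\|\nabla_yr(\bx',y_r(\bx))\|\le L_r\|\bx-\bx'\| .
\]

\emph{The projection.} Fix $w=(\bx,y_g(\bx))$.
Split $B=B(w)$ into its $\bx$-component $J$ and its $y$-component $H\succeq\mu I$, and define $\Pi(\ba,b):=\ba-JH^{-1}b$. Then
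\[
\Pi(\ba,0)=\ba,\qquad \Pi B=0,\qquad \|\Pi\|\le2\kappa,\qquad \nabla\Psi(\bx)=\Pi\,\nabla f(w).
\]
The last identity comes from implicit differentiation of $\nabla_yg(\bx,y_g(\bx))=0$.

\emph{Part 2.} Let $w',B',H'$ be the same objects at $\bx'$, and put $c:=(H')^{-1}\nabla_yf(w')$.
Then $\|c\|\le\kappa$ and $(\nabla\Psi(\bx'),0)=\nabla f(w')-B'c$. Applying $\Pi$ gives
\[
\nabla\Psi(\bx')-\nabla\Psi(\bx)=\Pi\big[\nabla f(w')-\nabla f(w)-(B'-B)c\big].
\]
The norm of this is at most $2\kappa(l+l\kappa)\|w'-w\|$.
Part~1 and $\kappa_g\le\kappa$ give $\|w'-w\|\le2\kappa\|\bx'-\bx\|$, and the claim follows.

\emph{Part 3.} Put $\tilde w:=(\bx,y_h(\bx))$, $\zeta:=y_h(\bx)-y_g(\bx)$ and $\bu^*:=\bu(\bx,y_h(\bx),y_g(\bx))$.
The optimality conditions for $y_h$ and $y_g$ give
\[
\|\zeta\|\le\frac{\|\nabla_yg(\tilde w)\|}{\mu}=\frac{\|\nabla_yf(\tilde w)\|}{\lambda\mu}\le\frac\kappa\lambda,\qquad
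(\bu^*,0)=\nabla f(\tilde w)+\lambda\big(\nabla g(\tilde w)-\nabla g(w)\big).
\]
Applying $\Pi$ again,
\[
\bu^*-\nabla\Psi(\bx)=\Pi\big[\nabla f(\tilde w)-\nabla f(w)+\lambda\big(\nabla g(\tilde w)-\nabla g(w)-B\zeta\big)\big].
\]
By Taylor's formula, the norm of this is at most $2\kappa(l\|\zeta\|+\lambda l\|\zeta\|^2/2)\le L/\lambda$.
By \eqref{eq:u} we also have $\|\bu-\bu^*\|\le2\lambda l\|\by-y_h(\bx)\|+\lambda l\|\bz-y_g(\bx)\|$.
The Cauchy--Schwarz inequality combines these two bounds into the claim. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

We first show that every mixing step \eqref{eq:mix} satisfies
\begin{equation}\label{eq:diss}
N(\ba^+)+\tfrac12\E\|\ba^+-\ba\|^2\le(1-p)N(\ba)+2\E\|\bb\|^2 .
\end{equation}
Write $\bc:=\ba^+-\ba$ and $\Phi(\ba):=\gamma\langle\ba,\bM\ba\rangle$.
Note that $\bc+\gamma\bM\ba=\bb+\gamma\bM(\ba-\hat\ba)$, that $\|\bM\|\le2$, and that $\bM^2\succeq\rho\bM$. Hence
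\begin{align*}
\Phi(\ba^+)-\Phi(\ba)&=\|\bc+\gamma\bM\ba\|^2-\|\gamma\bM\ba\|^2-\|\bc\|^2+\gamma\langle\bc,\bM\bc\rangle\\
&\le2\|\bb\|^2+8\gamma^2\|\ba-\hat\ba\|^2-p\,\Phi(\ba)-(1-2\gamma)\|\bc\|^2 .
\end{align*}
Contractivity and Young's inequality give
\[
\E\|\ba^+-\hat\ba^+\|^2\le(1-\delta)\E\|\ba-\hat\ba+\bc\|^2\le\Big(1-\frac\delta2\Big)\E\|\ba-\hat\ba\|^2+\frac2\delta\E\|\bc\|^2 .
\]
Add $\delta/8$ times the second bound to the expectation of the first.
Since $\gamma\le\delta/16$, the coefficient of $\E\|\ba-\hat\ba\|^2$ is at most $\frac\delta8(1-\frac\delta4)\le\frac\delta8(1-p)$.
The coefficient of $\E\|\bc\|^2$ is $2\gamma-\frac34\le-\frac12$.
This proves \eqref{eq:diss}.

Now add \eqref{eq:diss} for $\bd$ to $4\eta^2/p^2$ times \eqref{eq:diss} for $\bs$, and drop the term $\E\|\bs^+-\bs\|^2$:
\[
Z^++\tfrac12\E\|\bd^+-\bd\|^2\le(1-p)Z+2\eta^2\E\|\bs\|^2+\frac{8\eta^2}{p^2}\E\|\bv^+-\bv\|^2 .
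\]
By \eqref{eq:means} and \eqref{eq:lower}, $2\eta^2\E\|\bs\|^2\le2\eta^2\E\|\bar v\|^2+2\eta^2N(\bs)/p\le2\eta^2\E\|\bar v\|^2+pZ/2$. \qed

\subsection{Proof of Theorem~\ref{thm:inner}}

The claim weakens as $\alpha$ decreases, so take $\alpha=\eta\mu_r$.
The step size condition then says $\alpha\kappa_r^2\le p/8$.
In particular $\alpha\le p/8$ and $\eta^2L_r^2=\alpha^2\kappa_r^2\le\alpha p/8$.
Put $A:=\E\|\bar d-y_r(\bx)\|^2$ and $\xi:=\E\|\bx^+-\bx\|^2$.

\emph{The network error.} Smoothness and \eqref{eq:lower} give
\[
\E\|\bar v\|^2\le L_r^2\,\E\|\bd-y_r(\bx)\|^2\le L_r^2V_r,\qquad \E\|\bv^+-\bv\|^2\le L_r^2\big(\E\|\bd^+-\bd\|^2+\xi\big).
\]
Insert these in Lemma~\ref{lem:energy}.
As $8\eta^2L_r^2/p^2\le1/8$, the left side absorbs $\E\|\bd^+-\bd\|^2$, and we obtain
\begin{equation}\label{eq:innerZ}
\frac{Z^+}p\le\Big(1-\frac p2\Big)\frac Zp+\frac\alpha4V_r+\frac\xi{8p}.
\end{equation}

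\emph{The average.} Since $\eta\le1/L_r$, an exact gradient step on $r(\bx,\cdot)$ is a $(1-\alpha)$-contraction with fixed point $y_r(\bx)$.
The direction $\bar v$ in \eqref{eq:means} differs from $\nabla_yr(\bx,\bar d)$ by at most $L_r\|\bd-\bar d\|$.
With part~1 of Lemma~\ref{lem:proxy}, this yields
\[
\|\bar d^+-y_r(\bx^+)\|\le(1-\alpha)\|\bar d-y_r(\bx)\|+\alpha\cdot\kappa_r\Big(\|\bd-\bar d\|+\frac{\|\bx^+-\bx\|}\alpha\Big).
\]
By convexity of the square and \eqref{eq:lower},
\begin{equation}\label{eq:innerA}
A^+\le(1-\alpha)A+2\alpha\kappa_r^2\Big(\frac Zp+\frac\xi{\alpha^2}\Big)\le(1-\alpha)A+\frac p4\Big(\frac Zp+\frac\xi{\alpha^2}\Big).
\end{equation}
Adding \eqref{eq:innerZ} and \eqref{eq:innerA}, and using $8\alpha\le p\le1$, gives $V_r^+\le(1-\alpha+\alpha/4)V_r+\xi/\alpha^2$. \qed

\subsection{Proof of Lemma~\ref{lem:outer}}

Here $\eta$, $p$ and $Z$ belong to the outer loop. Put $\be^t:=\bu^t-\nabla\Psi(\bx^t)$ and
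\[
P:=\sum_{t<T}\E\big[\|\bx^{t+1}-\bx^t\|^2+\|\bx^t-\bar x^t\|^2\big],\qquad
U:=\sum_{t<T}\E\|\bar u^t\|^2,\qquad
\cE:=L^2P+\sum_{t\le T}\E\|\be^t\|^2 .
\]
Part~2 of Lemma~\ref{lem:proxy} gives
\[
\|\bu^{t+1}-\bu^t\|\le L\|\bx^{t+1}-\bx^t\|+\|\be^t\|+\|\be^{t+1}\|,\qquad
\|\bar u^t-\nabla\psi(\bar x^t)\|\le L\|\bx^t-\bar x^t\|+\|\be^t\|,
\]
and therefore
\begin{equation}\label{eq:two}
\sum_{t<T}\E\|\bu^{t+1}-\bu^t\|^2\le6\cE,\qquad \sum_{t<T}\E\|\bar u^t-\nabla\psi(\bar x^t)\|^2\le2\cE .
\end{equation}

\emph{The inner loops bound $\cE$ by $P$.}
The UL stack changes only in the first of the $K$ steps of a call.
With $q:=1-\alpha/2$, Theorem~\ref{thm:inner} gives $V_r^{t+1}\le q^KV_r^t+q^{K-1}\alpha^{-2}\E\|\bx^{t+1}-\bx^t\|^2$.
Summing over $t<T$ and using $1-q^K\ge\alpha/2$, we get $\sum_{t=1}^TV_r^t\le\theta(V_r^0+P/\alpha^2)$.
Part~3 of Lemma~\ref{lem:proxy}, applied for $1\le t\le T$, and \eqref{eq:lower} now give
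\begin{equation}\label{eq:EP}
\cE\le\Lambda^2P+\cE_0,\qquad \cE_0:=\frac{2L^2T}{\lambda^2}+\|\be^0\|^2+\Lambda^2(V_h^0+V_g^0).
\end{equation}

\emph{The network bounds $P$ by $\cE$.}
Sum Lemma~\ref{lem:energy} over $t<T$, and use \eqref{eq:lower}, \eqref{eq:two} and $p\le1$:
\[
\frac{p^2}2P\le\sum_{t<T}\Big(\frac12\E\|\bx^{t+1}-\bx^t\|^2+\frac p2Z^t\Big)\le Z^0+2\eta^2U+\frac{48\eta^2}{p^2}\cE .
\]
Since $\eta\Lambda\le p^2/14$, this gives $\Lambda^2P\le2\Lambda^2Z^0/p^2+U/8+\cE/2$. Together with \eqref{eq:EP},
\begin{equation}\label{eq:closed}
2\cE\le\frac U2+4\cE_0+\frac{8\Lambda^2Z^0}{p^2}.
\end{equation}

\emph{Descent.}
We have $\bar x^{t+1}=\bar x^t-\eta\bar u^t$ and $\eta L\le1/2$, so the smoothness of $\psi$ gives
\[
\psi(\bar x^{t+1})\le\psi(\bar x^t)-\frac\eta2\|\nabla\psi(\bar x^t)\|^2-\frac\eta4\|\bar u^t\|^2+\frac\eta2\|\bar u^t-\nabla\psi(\bar x^t)\|^2 .
\]
Sum over $t<T$ and apply \eqref{eq:two} and \eqref{eq:closed}:
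\[
\sum_{t<T}\E\|\nabla\psi(\bar x^t)\|^2\le\frac{2\Delta}\eta-\frac U2+2\cE\le\frac{2\Delta}\eta+4\cE_0+\frac{8\Lambda^2Z^0}{p^2}.
\]
This implies \eqref{eq:master} for any $R\ge4\|\be^0\|^2/L^2+4(V_h^0+V_g^0)+8Z^0/p^2$.

It remains to see that one $R$ serves for all admissible $\lambda$ and step sizes.
Because $\bz^0=\by^0$, the stack $\bu^0=(\nabla_xf_i(x_i^0,y_i^0))_i$ does not involve $\lambda$.
With $\eta_{out}\le1/L$, this bounds $\be^0$ and $Z^0$.
The value $V_r^0$ involves these parameters only through $y_r(\bx^0)$ and $\eta_r\nabla_yr_i(x_i^0,y_i^0)$.
Both are bounded, since $\|y_h(\bx^0)-y_g(\bx^0)\|\le\kappa/\lambda\le1/2$ and $\eta_r\le1/L_r$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For small $\epsilon$ we have $\lambda\ge2\kappa$.
Since $\kappa_r\le4\kappa$, both inner loops satisfy the hypotheses of Theorem~\ref{thm:inner} with $\alpha=\gamma_{in}\rho/(128\kappa^2)$, which does not depend on $\epsilon$.
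As $\epsilon\to0$ we have $K\to\infty$, so $\theta\to0$, while $\eta_{out}\lambda^2l^2=32^2\gamma_{out}$ stays fixed.
Hence $\eta_{out}\Lambda^2\to0$, and also $\eta_{out}\Lambda\to0$ because $\Lambda\ge L$.

For small $\epsilon$, therefore, Lemma~\ref{lem:outer} applies and $\eta_{out}\Lambda^2R\le2\Delta$.
Since $\lambda=4L/\epsilon$ and $T\ge8\Delta/(\eta_{out}\epsilon^2)$, the three terms of \eqref{eq:master} are at most $\epsilon^2/2$, $\epsilon^2/4$ and $\epsilon^2/4$.
One outer iteration costs each node $3K+3$ gradient calls and $\cO(K)$ communication rounds. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}

The bound on $\epsilon$ gives $\lambda\ge2\kappa$, and the bound on $K$ gives $\theta\le\frac2\alpha(\alpha/\lambda)^3$.
Thus $\Lambda^2\le L^2+40l^2/\lambda\le2L^2$.
As $14\sqrt2<20$, Lemma~\ref{lem:outer} applies, and the three terms of \eqref{eq:master} are again at most $\epsilon^2/2$, $\epsilon^2/4$ and $\epsilon^2/4$. \qed

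\end{document}
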